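\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ntot}{n_{\mathrm{tot}}}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}
\newcommand{\ninf}[1]{\left\|#1\right\|_\infty}

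\title{The Price of an Unknown Mixing Time:\\ A Sharp Statistical--Computational Gap\\ for Stable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the optimal Q-function of a tabular Markov decision process, up to an additive constant, by a learner that must decide for itself when to stop sampling. If all policies mix within a known time $\tmix$, the optimal number of samples per state-action pair is $\widetilde\Theta(\tmix^3\epsilon^{-2})$, with no dependence on the discount factor $\gamma$. Wang, Blanchet and Glynn asked whether this rate survives when $\tmix$ is unknown. We show that the answer depends on computation. A stopping rule with access to an NP oracle attains the rate with no prior knowledge, for discounted and average rewards. In contrast, under a hardness assumption on $k$-Clique implied by the randomized exponential time hypothesis, polynomial-time learners need $\widetilde\Theta(\tmix(1-\gamma)^{-2}\epsilon^{-2})$ synchronous samples per pair. This is the rate for sup-norm estimation, so the whole benefit of ignoring the constant is lost. The lower bound holds even for choosing a near-optimal action at one state, and a polynomial gap persists under fully adaptive sampling.
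\end{abstract}

\section{Introduction}

A controller that compares two actions needs only the difference of their values. In a stable system the effect of one decision fades, so these differences stay bounded however long the planning horizon is. One may therefore hope to learn them at a cost that does not grow with the horizon.

Wang, Blanchet and Glynn~\cite{WBG} confirmed this for discounted Markov decision processes (MDPs) with a generative model. Suppose that every policy mixes within $\tmix$ steps. Estimating the optimal Q-function $q^*$ in the sup norm then costs $\widetilde\Theta(\tmix(1-\gamma)^{-2}\epsilon^{-2})$ samples per state-action pair. Estimating it in the span seminorm, that is, up to a constant, has leading cost $\widetilde\Theta(\tmix^3\epsilon^{-2})$.

The faster rate requires an upper bound on $\tmix$ as input. This is a demanding requirement, because $\tmix$ is a maximum over exponentially many policies. For the sup norm, \cite[Remark~1]{WBG} gives a procedure that needs no stability parameter and stops with an accurate answer. Whether a parameter-free procedure can attain the faster rate in the span seminorm is left open there. We answer this question.

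\paragraph{Main results and implications.}
Table~\ref{tab} lists the rates.
\begin{enumerate}
\item \textit{Not knowing $\tmix$ has no statistical cost beyond logarithms.} We construct a confidence set for the relative value function that is valid for every discounted or unichain MDP. Its width adapts to the unknown mixing time (Theorem~\ref{thm:upper}). The resulting stopping rule uses $\widetilde O(\tmix^3\epsilon^{-2})$ samples per pair for all $\epsilon\le\tmix$ and all $\gamma\le1$. There is no burn-in depending on the horizon or polynomially on the number of states.

\item \textit{For polynomial-time learners it costs the entire improvement.} If $k$-Clique is hard, such learners need order $\tmix(1-\gamma)^{-2}\epsilon^{-2}$ samples per pair in the synchronous model of \cite{WBG}, and this is tight (Theorem~\ref{thm:lower}). The bound holds for the easier task of choosing an $\epsilon$-optimal action at one state.

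\item \textit{Adaptive sampling does not restore a horizon-free rate.} With any allocation of samples, polynomial-time learners need order $|S||A|\tmix^2(1-\gamma)^{-1}\epsilon^{-2}$ samples in total. Hence no efficient algorithm, model-free or not, has the guarantee asked for in \cite{WBG}, even with an arbitrary polynomial burn-in (Corollary~\ref{cor:no}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
$\tmix$ & Running time & Upper bound & Lower bound\\
\midrule
known & polynomial & $\tmix^3\epsilon^{-2}$ \cite{WBG} & $\tmix^3\epsilon^{-2}$ \cite{WBG}\\
unknown & unrestricted & $\tmix^3\epsilon^{-2}$ (Cor.~\ref{cor:upper}) & $\tmix^3\epsilon^{-2}$ \cite{WBG}\\
unknown & polynomial & $\tmix(1-\gamma)^{-2}\epsilon^{-2}$ (\cite{WBG}, Cor.~\ref{cor:upper}) & $\tmix(1-\gamma)^{-2}\epsilon^{-2}$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Leading number of synchronous samples per pair for span error $\epsilon$, up to logarithms. The last lower bound uses Assumption~\ref{as:clique} and MDPs whose size is a sufficiently large polynomial in the horizon.}
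\label{tab}
\end{table}

The estimate itself is easy to compute: our algorithm returns a plug-in solution. The computational difficulty lies entirely in deciding when that estimate can be trusted.

\subsection{Literature Review}

\paragraph{Relative value estimation.}
Two recent papers extend the rate of \cite{WBG} to average-reward unichain MDPs with model-free algorithms. Chen, Wang, Chen and Si~\cite{CWCS} obtain $\widetilde\Theta(t_{\rm avg}^3\epsilon^{-2})$ per pair, using a parameter tuned to the averaging time $t_{\rm avg}$. Zurek and Chen~\cite{ZCsharp} obtain the same cubic rate in a deviation parameter $D_*$. They bound the span error by $1+D_*$ times the Bellman residual. The residual can be estimated, but certifying a prescribed span error from it requires a bound on $D_*$. We know of no earlier stopping rule that attains the cubic rate without such a bound.

\paragraph{Learning without prior knowledge.}
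Optimal rates for \emph{policy} learning are attainable without knowing the mixing time \cite{ZCplug}, and an efficient learner can stop on its own because the Bellman residual bounds the loss in gain \cite{ZCsharp}. Tuynman, Degenne and Kaufmann~\cite{TDK} estimate the diameter and show that the bias span cannot be estimated efficiently. Khamaru et al.~\cite{KXWJ} give data-dependent stopping rules for discounted sup-norm estimation.

\paragraph{Computational barriers.}
Tsitsiklis~\cite{Tsi} proved that checking the unichain condition is NP-hard. This does not settle our question, since a learner need not compute $\tmix$. Boone and Maillard~\cite{BM} show that evaluating the regret lower bound of an MDP is hard, and Kane et al.~\cite{KLLM} establish a statistical--computational gap under linear function approximation. Our MDPs are tabular, and planning in them is easy. The reduction borrows the use of hashing to test short lists of candidate solutions from Marx~\cite{Marx}. It also uses row and column consistency checks from algebraic proof systems~\cite{AS} and the leftover hash argument~\cite{ILL}.

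\section{Markov Decision Processes and Stability}\label{sec:mdp}

An MDP consists of finite sets $S$ and $A$, a known reward $r:S\times A\to[0,1]$, an unknown kernel $P$, and a known factor $\gamma\in(0,1]$. The case $\gamma=1$ is the average-reward problem. A query at $(s,a)$ returns an independent sample from $P_{s,a}$. Sampling is \emph{synchronous} if all pairs are queried equally often. Policies are stationary and deterministic, and $P_\pi$ is the state kernel of policy $\pi$. Write
\[
\spn f=\max f-\min f,\qquad \cT v(s)=\max_{a}\{r(s,a)+\gamma P_{s,a}v\}.
\]

\begin{assumption}\label{as:mix}
Every $P_\pi$ has a unique stationary distribution, and for some $t\ge1$ all rows of every $P_\pi^t$ are within total variation distance $1/4$ of it. The least such $t$ is $\tmix$.
\end{assumption}

Our upper bounds use a smaller parameter, akin to those of \cite{CWCS,ZCsharp}.

\begin{definition}
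Let $\tau\in[1,\infty]$ be the least number such that $\spn f\le\tau\spn{f-\gamma P_\pi f}$ for all policies $\pi$ and all $f\in\R^S$.
\end{definition}

\begin{lemma}\label{lem:stab}
We have $\tau\le\min\{2\tmix,(1-\gamma)^{-1}\}$. If $\tau<\infty$, then for every $z\in\R^S$ there is $h_z$ such that $\cT h_z-h_z-z$ is constant, and
\begin{equation}\label{eq:stab}
\spn{u-u'}\le\tau\spn{(\cT u-u)-(\cT u'-u')}\qquad\text{for all }u,u'\in\R^S.
\end{equation}
\end{lemma}

Versions of this lemma appear in \cite{WBG,ZCsharp}; Appendix~\ref{app} gives a proof. Put $h=h_0$ and $q^*=r+\gamma Ph$. Both are unique up to a constant. The function $h$ is the optimal value function when $\gamma<1$ and the optimal bias when $\gamma=1$. Taking $u=h$ and $u'=0$ in \eqref{eq:stab} gives
\[
H:=\spn h\le\tau .
\]

\paragraph{Removing the discount.}
Fix a state $o$, and replace each sample by $o$ independently with probability $1-\gamma$. This simulates the undiscounted MDP with kernel $\gamma P+(1-\gamma)\delta_o$. That MDP has the same $\tau$ and, up to constants, the same $h$ and $q^*$. In Sections~\ref{sec:alg} and~\ref{sec:proof} we make this replacement and take $\gamma=1$. Then $\cT$ commutes with adding constants, and $\cT h=h+g^*$ for a number $g^*\in[0,1]$.

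\section{A Parameter-Free Stopping Rule for Stable MDPs}\label{sec:alg}

\subsection{The Confidence Set}

A natural idea is to use the mixing time of the empirical MDP in place of $\tmix$. This fails. Let two states each jump to a uniform element of a large set $V$, and let the controller return from $V$ to whichever of the two it prefers. Add holding probability $1/2$ everywhere. Then $\tmix=O(1)$. With $o(\sqrt{|V|})$ samples per pair, however, the two sets of observed successors are typically disjoint. Returning each successor to its parent then creates two closed classes in the empirical MDP.

We instead collect all functions that nearly solve the empirical Bellman equation. Fix $\delta\in(0,1)$. For $n\in\{4,8,16,\dots\}$, let $\widehat P$ and $\widehat\cT$ be the empirical kernel and Bellman operator from $n$ samples per pair. Define
\[
L=\Big\lceil5\log\frac{4n|S||A|}{\delta}\Big\rceil,\qquad \beta=\frac Ln,\qquad
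\Theta_n=\Big\{\frac14,\frac18,\dots,\frac1n\Big\},\qquad b_\theta(M)=2\theta+\frac{M\beta}{\theta}.
\]

\begin{definition}\label{def:U}
A function $u$ of span $M$ belongs to $\cU_n$ if, for every $\theta\in\Theta_n$, there are $g\in[0,1]$ and functions $\overline u,\underline u$ within sup distance $\theta M$ of $u$ such that
\[
\widehat\cT\overline u\le\overline u+g+b_\theta(M),\qquad
\widehat\cT\underline u\ge\underline u+g-b_\theta(M).
\]
\end{definition}

Let $\hat v_n$ be the optimal value function of the empirical MDP with discount $1-1/n$. It takes values in $[0,n]$, and $\widehat\cT\hat v_n-\hat v_n$ lies between $\min\hat v_n/n$ and $\max\hat v_n/n$. Hence $\hat v_n\in\cU_n$, with $\overline u=\underline u=\hat v_n$. Define the estimate and the width
\[
\hat q_n=r+\widehat P\hat v_n,\qquad
W_n=\sup_{u\in\cU_n}\Big\{\spn{u-\hat v_n}+\sqrt{2\beta}\,\spn u\Big\}.
\]

\begin{algorithm}[H]
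\caption{Plug-in estimation with a certified stopping rule}\label{alg}
\For{$n=4,8,16,\dots$}{
Increase the sample to $n$ observations per state-action pair\;
\lIf{$W_n\le\epsilon$}{\KwRet{$\hat q_n$}}
}
\end{algorithm}

\subsection{Validity, Width and Sample Complexities}

Let $J=\lfloor\log_2|S|\rfloor+1$ and $\kappa_n=J^4\tau^2L/n$.

\begin{theorem}[Valid and adaptive width]\label{thm:upper}
There is a universal constant $C$ such that, for every MDP with $\tau<\infty$, with probability at least $1-\delta$ the following hold for all $n\in\{4,8,\dots\}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\spn{\hat v_n-h}\le W_n$ and $\spn{\hat q_n-q^*}\le W_n$.
\item If $n\ge CJ^3\tau L$, then $W_n\le C(\sqrt{H\kappa_n}+\kappa_n)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{corollary}[Sample complexities]\label{cor:upper}
Each statement holds with probability at least $1-\delta$.
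\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Algorithm~\ref{alg} returns $\hat q$ with $\spn{\hat q-q^*}\le\epsilon$ after
\begin{equation}\label{eq:rate}
\widetilde O\big(H\tau^2\epsilon^{-2}+\tau^2\epsilon^{-1}+\tau\big)
\end{equation}
samples per pair. Under Assumption~\ref{as:mix} this is $\widetilde O(\tmix^3\epsilon^{-2})$ for every $\epsilon\le\tmix$.
\item Given $\bar\tau\ge\tau$, a polynomial-time stopping rule has the same accuracy and cost \eqref{eq:rate} with $\bar\tau$ in place of $\tau$. For $\gamma<1$ and $\epsilon\le1$, the choice $\bar\tau=(1-\gamma)^{-1}$ needs no prior knowledge and costs $\widetilde O(\tmix(1-\gamma)^{-2}\epsilon^{-2})$.
\end{enumerate}
\end{corollary}

The rate in (i) is optimal up to logarithms. By \cite[Theorem~3(ii)]{WBG}, when $\gamma\in[0.9,1)$, $10\le\tmix\le(1-\gamma)^{-1}$ and $\epsilon\le\tmix/96$, every estimator using at most $2^{-17}\tmix^3\epsilon^{-2}$ samples per pair fails with probability at least $1/4$ on some two-state MDP. Truncation extends this to stopping rules.

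\begin{remark}\label{rem:np}
With $\sqrt{2\beta}$ rounded up to a multiple of $1/n$, deciding whether $W_n>\epsilon$ is in NP. Guess the states where $u$ and $u-\hat v_n$ are extremal, and the maximizing actions in each $\widehat\cT\underline u$. What remains is a linear program. Thus Algorithm~\ref{alg} is efficient if $\mathrm P=\mathrm{NP}$, and the lower bound in Section~\ref{sec:lower} must rest on a complexity assumption.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For (i), solve the bound of Theorem~\ref{thm:upper}(ii) for $n$ and use $H\le\tau\le2\tmix$. For (ii), define $\bar\kappa_n$ using $\bar\tau$, and put $\widehat H=\spn{\hat v_n}$. When $n\ge CJ^3\bar\tau L$, the theorem gives $|\widehat H-H|\le W_n\le H/2+O(\bar\kappa_n)$. So $\widehat H+\bar\kappa_n$ and $H+\bar\kappa_n$ agree up to universal factors, and $W_n\le C'\sqrt{(\widehat H+\bar\kappa_n)\bar\kappa_n}$. Stop at the first such $n$ for which this computable bound is at most $\epsilon$.
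\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

We must control every member of the data-dependent set $\cU_n$. A union bound over a net of $\R^S$ would cost a factor $|S|$. Instead, we approximate $u\in\cU_n$ by a function whose \emph{true} Bellman residual is supported on $k$ states. Such a function has a description of length $\widetilde O(k)$, so the sample can misrepresent it at only $k/2$ states. This lets us halve $k$. After $J$ rounds the residual vanishes and the approximation is $h$.

Write $Gu=\cT u-u-g^*$ and $\widehat Gu=\widehat\cT u-u-g^*$. Since $\widehat\cT$ is monotone and commutes with constants,
\begin{equation}\label{eq:max}
\widehat Gu(s)\le\widehat Gu'(s)\quad\text{whenever $s$ maximizes }u-u'.
\end{equation}
Until Section~\ref{sec:finish}, fix $n$ and $\theta\in\Theta_n$.

\subsection{Concentration for a Fixed Function}

For $w$ of span $M>0$, define
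\[
w^+=w-\frac\theta M(w-\min w)^2,\qquad w^-=w+\frac\theta M(\max w-w)^2 ,
\]
and put $w^\pm=w$ if $M=0$. Then $\ninf{w^\pm-w}\le\theta M$. Call a state $s$ \emph{good for $w$} if, with $y=Gw(s)$,
\begin{equation}\label{eq:good}
\widehat Gw^+(s)\le y+2\theta|y|+b_\theta(M),\qquad
\widehat Gw^-(s)\ge y-2\theta|y|-b_\theta(M).
\end{equation}
For fixed $w$ this event depends only on the samples drawn at $s$. It is unchanged by adding a constant to $w$.

\begin{lemma}\label{lem:good}
For fixed $w$, each state is good with probability at least $1-2|A|e^{-L}$.
\end{lemma}

\begin{proof}
We may assume $\min w=0$ and $M>0$. Let $\psi(x)=x-\theta x^2/M$, so that $w^+=\psi(w)$ and $1-2\theta\le\psi'\le1$ on $[0,M]$. Fix $(s,a)$. Let $\mu=P_{s,a}w$, $S'\sim P_{s,a}$, and $Y=(\theta/M)\psi'(\mu)(w(S')-\mu)$. Then $Y$ has mean zero, $|Y|\le1/4$, and
\[
\frac\theta M\big(w^+(S')-\psi(\mu)\big)=Y-\frac{\theta^2}{M^2}(w(S')-\mu)^2\le Y-Y^2\le\log(1+Y).
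\]
Hence $\exp\{n(\theta/M)(\widehat P_{s,a}w^+-\psi(\mu))\}$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-L}$,
\[
\widehat P_{s,a}w^+-w^+(s)\le\psi(\mu)-\psi(w(s))+\frac{M\beta}\theta\le d_a+2\theta|d_a|+\frac{M\beta}\theta ,
\]
where $d_a=\mu-w(s)$. The same argument for $-w$ gives $\widehat P_{s,a}w^--w^-(s)\ge d_a-2\theta|d_a|-M\beta/\theta$.

Now $d_a\le y+g^*-r(s,a)$, with equality for a greedy action. The map $d\mapsto d+2\theta|d|$ is increasing, and $|g^*-r(s,a)|\le1$. So these $2|A|$ inequalities imply \eqref{eq:good}.
\end{proof}

\subsection{Compression and Pinned Smoothing}

Let $\Gamma=n^{-1}\mathbb Z\cap[-4n,4n]$, so $|\Gamma|\le9n^2$. Let $\cF_k$ consist of the functions $h_z+c$, where $c\in\R$ and $z\in\Gamma^S$ has at most $k$ nonzero entries. Then
\begin{equation}\label{eq:compress}
\spn w\le3n\ \text{ and }\ |Gw|\le\eta\text{ outside }B
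\quad\Longrightarrow\quad
\ninf{\phi-w}\le\tau(\eta+1/n)\text{ for some }\phi\in\cF_{|B|}.
\end{equation}
Indeed, $\ninf{Gw}\le\spn w+1\le4n$. Obtain $z$ by rounding $Gw$ to $\Gamma$ on $B$ and setting it to zero elsewhere. By \eqref{eq:stab}, $\spn{w-h_z}\le2\tau(\eta+1/n)$, and a suitable shift gives \eqref{eq:compress}.

Put $K=J\tau$. For $\phi\in\R^S$ and $B\subseteq S$, let $w=w(\phi,B)$ solve
\begin{equation}\label{eq:pin}
w=\phi\ \text{ on }B,\qquad w=\phi+K\,Gw\ \text{ outside }B .
\end{equation}
The second equation reads $w=(\phi+K(\cT w-g^*))/(1+K)$, so $w$ is the unique fixed point of a monotone contraction. For $B=\emptyset$ this is a form of the targeted operator of \cite{CWCS}. Pinning a single state is the idea behind the absorbing MDPs of \cite{AKY}. The map $\phi\mapsto w(\phi,B)$ is monotone, commutes with constants, and fixes $h$. Therefore
\begin{equation}\label{eq:nonexp}
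\spn{w(\phi,B)-h}\le\spn{\phi-h}.
\end{equation}

\begin{lemma}\label{lem:halve}
With probability at least $1-\delta/(6n)$ the following holds. For every $1\le k\le|S|$ and $\phi\in\cF_k$, there is a set $B$ with $|B|\le k/2$ such that every state outside $B$ is good for $w(\phi,B)$.
\end{lemma}

\begin{proof}
Start with $B=\emptyset$. While some state outside $B$ is not good for $w(\phi,B)$, add one such state to $B$. Suppose that this happens $\ell=\lfloor k/2\rfloor+1$ times. Then there are distinct states $s_1,\dots,s_\ell$ such that each $s_i$ is not good for $w(\phi,\{s_1,\dots,s_{i-1}\})$.

For a fixed $\phi$ and a fixed sequence, these $\ell$ functions are deterministic. The $\ell$ events involve samples at different states, so they are independent. Up to constants, $\cF_k$ has at most $(9n^2|S|)^k\le(9n^2|S|)^{2\ell}$ members. By Lemma~\ref{lem:good}, the probability that such a $\phi$ and sequence exist is at most
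\[
(9n^2|S|)^{2\ell}\,|S|^\ell\,(2|A|e^{-L})^\ell=\big(162\,n^4|S|^3|A|e^{-L}\big)^\ell\le\frac{\delta}{6n|S|}.
\]
Sum over $k$.
\end{proof}

\subsection{Uniform Stability of the Empirical Bellman Equation}

\begin{proposition}\label{prop:key}
Suppose that $\alpha:=\theta+K\beta/\theta\le1/(8J)$ and that the event of Lemma~\ref{lem:halve} holds. Let $u$ have span $M\le n$, and let $d,b\ge0$. Suppose that $\overline u,\underline u$ are within sup distance $d$ of $u$, with $\widehat G\overline u\le b$ and $\widehat G\underline u\ge-b$. Then
\[
\spn{u-h}\le82J\xi,\qquad\text{where}\quad\xi=4(d+Kb)+9K\theta+4\alpha(M+2H).
\]
\end{proposition}

\begin{proof}
The bound on $\alpha$ gives $H\le K\le n$, so $\spn{u-h}\le2n$. We may therefore assume $41J\xi\le n$. Put $\rho_0=\xi$ and $\rho_{j+1}=(1+3/J)\rho_j+\xi$. For $j\le J$,
\[
\rho_j\le(J+1)e^3\xi\le41J\xi\le n .
\]
Let $k_j=\lfloor2^{-j}|S|\rfloor$. We show by induction that some $\phi_j\in\cF_{k_j}$ satisfies $\ninf{\phi_j-u}\le\rho_j$. Since $k_J=0$, this proves the proposition. The case $j=0$ is \eqref{eq:compress} with $B=S$, because $\tau/n\le K\theta\le\xi$.

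Given $\phi=\phi_j$ with $j<J$, take $B$ from Lemma~\ref{lem:halve}, so $|B|\le k_{j+1}$. Let $w=w(\phi,B)$. By \eqref{eq:nonexp},
\[
M':=\spn w\le M+2\rho_j+2H .
\]

We first show that $w$ is close to $u$. Let $s$ maximize $\underline u-w^+$. If $s\notin B$, then \eqref{eq:max} and \eqref{eq:good} give $-b\le y+2\theta|y|+b_\theta(M')$, where $y=(w-\phi)(s)/K$ by \eqref{eq:pin}. Since $\theta\le1/4$, it follows that
\[
w(s)\ge\phi(s)-2K\big(b+b_\theta(M')\big).
\]
This also holds if $s\in B$. Consequently,
\[
\max(u-w)\le(u-w)(s)+2d+2\theta M'\le\rho_j+\zeta,\qquad
\zeta:=2(d+Kb)+4K\theta+2\alpha M'.
\]
The same argument at a maximizer of $w^--\overline u$ bounds $\max(w-u)$. Hence $\ninf{u-w}\le\rho_j+\zeta$.

We now compress $w$. The bounds on $M'$ and $\alpha$ give $2\zeta+\tau/n\le\xi+\rho_j/J$. In particular $\rho_j+\zeta\le\rho_{j+1}\le n$, so $\spn w\le3n$. Outside $B$ we have $|Gw|=|w-\phi|/K\le(2\rho_j+\zeta)/K$. By \eqref{eq:compress}, some $\phi_{j+1}\in\cF_{k_{j+1}}$ satisfies
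\[
\ninf{\phi_{j+1}-u}\le\rho_j+\zeta+\frac{2\rho_j+\zeta}{J}+\frac\tau n\le\rho_{j+1}.\qedhere
\]
\end{proof}

\subsection{Validity and Width}\label{sec:finish}

\paragraph{Validity.}
By Lemma~\ref{lem:good} and Hoeffding's inequality, outside an event of probability $2(n+1)|S||A|e^{-L}\le\delta/(2n)$, every state is good for $h$ at every $\theta\in\Theta_n$, and $\|(\widehat P-P)h\|_\infty\le H\sqrt{\beta/2}$. Since $Gh=0$, the functions $h^\pm$ show that $h\in\cU_n$. Thus $\spn{\hat v_n-h}\le W_n$ and
\[
\spn{\hat q_n-q^*}\le\spn{\hat v_n-h}+\sqrt{2\beta}\,H\le W_n .
\]

\paragraph{Width.}
Let $n\ge CJ^3\tau L$ and $\theta_*=\sqrt{H\beta}+4000JK\beta$. For large $C$ we have $1/n\le\theta_*\le1/(8000J)$ and $n>5K$. Choose $\theta\in\Theta_n\cap[\theta_*,2\theta_*]$. Then
\begin{equation}\label{eq:alpha}
\alpha\le\frac1{2000J},\qquad \alpha H\le2K\theta .
\end{equation}
Work on the event above and on the event of Lemma~\ref{lem:halve} for this deterministic $\theta$.

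Let $u\in\cU_n$ have span $M\le n$, and take $g,\overline u,\underline u$ from Definition~\ref{def:U}. Applying \eqref{eq:max} to $(\underline u,h^+)$ and to $(h^-,\overline u)$ gives $|g-g^*|\le b_\theta(M)+b_\theta(H)$. So Proposition~\ref{prop:key} applies with
\begin{equation}\label{eq:db}
d=\theta M,\qquad b=2b_\theta(M)+b_\theta(H).
\end{equation}
Write $E=\spn{u-h}$. Using $M\le H+E$ and \eqref{eq:alpha},
\[
\xi\le33K\theta+12\alpha(M+H)\le81K\theta+12\alpha E .
\]
Hence $E\le6642JK\theta+E/2$, and
\begin{equation}\label{eq:E}
E\le13284\,JK\theta\le4K .
\end{equation}

No member of $\cU_n$ has span $M>n$. Otherwise, multiply $u,\overline u,\underline u$ by $\lambda=n/M$. For any $v$, the function $\widehat\cT(\lambda v)-\lambda\widehat\cT v$ takes values in $[0,1-\lambda]$. So $\widehat G(\lambda\overline u)\le1+b_\theta(n)$ and $\widehat G(\lambda\underline u)\ge-1-b_\theta(n)$. As $b_\theta(n)\ge1$, Proposition~\ref{prop:key} applies to $\lambda u$ with the values \eqref{eq:db} for span $n$. Then \eqref{eq:E} gives $n\le H+4K\le5K$, a contradiction.

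Thus \eqref{eq:E} holds throughout $\cU_n$, and in particular at $\hat v_n$. It follows that
\[
W_n=O\big(JK\theta_*+H\sqrt\beta\big)=O\big(\sqrt{H\kappa_n}+\kappa_n\big).
\]
The failure probability for each $n$ is at most $\delta/n$. Summing over $n=4,8,\dots$ proves Theorem~\ref{thm:upper}.\qed

\section{Lower Bounds for Efficient Learners}\label{sec:lower}

We prove the lower bounds for a task that is easier than estimation. A \emph{learner} receives $S$, $A$, the table $r$, $\gamma$, $\epsilon$ and a state $s_0$. It makes adaptive queries, and may stop and output an action $\hat a$. It is \emph{correct} if, on every MDP satisfying Assumption~\ref{as:mix}, the probability that it stops with
\[
q^*(s_0,\hat a)<\max_aq^*(s_0,a)-\epsilon
\]
is at most $1/10$. Acting greedily turns any procedure with span error $\epsilon$ and $\delta=1/10$ into a correct learner.

A learner is \emph{efficient} if its elapsed time is always polynomial in the input length, $1/\epsilon$, the number of queries made so far and, when $\gamma<1$, $(1-\gamma)^{-1}$. Let $\ntot$ be its total number of queries and $n_{\max}$ the largest number made at one pair. Both are infinite if it never stops. Under synchronous sampling, $n_{\max}$ is the sample size per pair.

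\begin{assumption}\label{as:clique}
For every $C$ there is a $k$ such that no bounded-error randomized algorithm decides in time $O(\nu^C)$ whether a graph on $\nu$ vertices has a $k$-clique.
\end{assumption}

This follows from the randomized exponential time hypothesis by a standard reduction: splitting an $n$-vertex 3-coloring instance into $k$ blocks gives a $k$-Clique instance on at most $k3^{\lceil n/k\rceil}$ vertices \cite{IPZ,CHKX}.

\begin{theorem}[Efficient learners pay for the horizon]\label{thm:lower}
Suppose Assumption~\ref{as:clique} holds. For every efficient correct learner and every integer $b\ge1$, there is $c\in(0,1)$ such that the following holds for infinitely many $\nu$. Let $t$, $\Lambda$ and $1/\epsilon$ be integers with
\begin{equation}\label{eq:range}
1/c\le t\le\Lambda\le\nu^c,\qquad 2\le1/\epsilon\le\nu^b,\qquad\text{and let }\gamma\in\{1-1/\Lambda,\,1\}.
\end{equation}
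Then there is an instance with discount $\gamma$, $\nu\le|S||A|\le\nu^{36}$ and $\tmix\le t$ on which, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
n_{\max}\ge c\,\frac{t\Lambda^2}{\epsilon^2}\log(|S||A|)
\qquad\text{and}\qquad
\ntot\ge c\,|S||A|\frac{t^2\Lambda}{\epsilon^2}.
\end{equation}
\end{theorem}

For $\gamma<1$ the first bound matches Corollary~\ref{cor:upper}(ii). On the same instances, Algorithm~\ref{alg} uses only $\widetilde O(t^3\epsilon^{-2})$ samples per pair. For $\gamma=1$, taking $t$ constant and $\Lambda=\lfloor\nu^c\rfloor$ shows that every efficient learner loses a power of $|S||A|$.

\begin{corollary}\label{cor:no}
Under Assumption~\ref{as:clique}, there is no integer $D\ge1$ and efficient correct learner that satisfies
\[
\ntot=\widetilde O\bigg(\frac{|S||A|\tmix^D}{\epsilon^2}+\Big(\frac{|S||A|\tmix}{1-\gamma}\Big)^{D}\frac1\epsilon\bigg)
\]
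with probability at least $2/3$, for all $\epsilon\le1/2$ and all discounted MDPs satisfying Assumption~\ref{as:mix}.
\end{corollary}

\begin{proof}
Take $b=37D$, $\epsilon=\nu^{-b}$, $t=\lceil1/c\rceil$, $\Lambda=\lfloor\nu^c\rfloor$ and $\gamma=1-1/\Lambda$. The displayed bound is at most $|S||A|\epsilon^{-2}\,\mathrm{polylog}(\nu)$, whereas \eqref{eq:lower} requires $\Omega(|S||A|\epsilon^{-2}\nu^c)$.
\end{proof}

The hard MDP asks the controller a cycle of random questions about a $k$-clique in a given graph. If a clique exists, truthful answers keep the process in a thin set that no policy can enter quickly from outside. A small extra reward in that set is then amplified by the horizon. If no clique exists, the answers of every policy must vary with the questions, and a hash function turns this variation into rapid mixing.

\paragraph{Parameters.}
Fix $k\ge3$, a simple graph on $\nu$ vertices, and parameters as in \eqref{eq:range}. Throughout, $c$ is a rational number that is sufficiently small, and $\nu$ is sufficiently large, in terms of $k$. With a universal integer $C_1$ from Step~1 below, let
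\[
p=C_1k^2/t\le1/2,\qquad m=\text{the least power of two with }m\ge k^4p\Lambda .
\]
Then $p\Lambda\ge1$, $k^4\le m\le2C_1k^6\Lambda/t$, and $m^{5(k+2)}\le\nu$.

Let $\F$ be the field with $m^5$ elements, and fix $X\subseteq\F\setminus\{0\}$ with $|X|=m$. Embed the vertices in a vector space $V=\F^d$ with $\nu\le|V|\le\nu^2$. Put $Y=V\setminus\{0\}$. For $v\ne0$ and uniform $y\in Y$, the dot product $\langle y,v\rangle$ vanishes with probability at most $m^{-5}$.

Let $I=\{(i,j):1\le i<j\le k\}$ and $\cE=I\times V^3$. Embed $\cE$ in a binary field with fewer than $2|\cE|$ elements. For $f$ in that field, let $f(e)$ be the first $\log_2m$ bits of the product of $f$ and $e$. For uniform $f$, two distinct elements of $\cE$ have the same hash value with probability exactly $1/m$.

\paragraph{Claims.}
States record claims about a curve $F(x)=\sum_{l=0}^{k+1}x^lw_l$ with coefficients $w_l\in V$.
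\begin{itemize}[nosep]
\item A \emph{point claim} $(x,R)$, with $R\in V$, asserts that $F(x)=R$.
\item An \emph{edge claim} $(x,e)$, with $e=((i,j),R,u,v)\in\cE$, asserts that $F(x)=R$, $w_i=u$ and $w_j=v$.
\item A \emph{projection claim} $(y,\lambda)\in Y\times\F^{k+2}$ asserts that $\langle y,w_l\rangle=\lambda_l$ for $0\le l\le k+1$.
\end{itemize}
Write $(x,R)\sim(y,\lambda)$ if $\langle y,R\rangle=\sum_lx^l\lambda_l$. Write $(x,e)\sim(y,\lambda)$ if in addition $\langle y,u\rangle=\lambda_i$ and $\langle y,v\rangle=\lambda_j$. We call such claims \emph{compatible}.

\begin{definition}[Hard MDP]\label{def:hard}
Let $N=\nu^{11}$ and $A=\{1,\dots,N^2\}$. The states of $\cM_0$ are $s_0$ and six disjoint layers. In each layer the action selects a legal choice, and then the listed variables are drawn independently and uniformly. This defines a kernel $Q$.
\begin{center}\small
\begin{tabular}{cllll}
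\toprule
Layer & State & Legal choices & Draw & Next state\\
\midrule
1 & $(y,\lambda;x)$ & $R$ with $(x,R)\sim(y,\lambda)$, and $1\le\ell\le N$ & none & $(x,R;\ell)$\\
2 & $(x,R;\ell)$ & any action & $y,\sigma$ & $(x,R;y,\sigma)$\\
3 & $(x,R;y,\sigma)$ & $\lambda$ with $(x,R)\sim(y,\lambda)$ & $x',\iota$ & $(y,\lambda;x',\iota)$\\
4 & $(y,\lambda;x,\iota)$ & $e=(\iota,R,u,v)$ with $uv$ an edge, $(x,e)\sim(y,\lambda)$ & $f$ & $(x,f,f(e))$\\
5 & $(x,f,z)$ & $e\in\cE$ with $f(e)=z$ & $y$ & $(x,e;y)$\\
6 & $(x,e;y)$ & $\lambda$ with $(x,e)\sim(y,\lambda)$ & $x'$ & $(y,\lambda;x')$\\
\bottomrule
\end{tabular}
\end{center}
Here $x,x'\in X$, $y\in Y$, $\iota\in I$ and $\sigma\in\{0,1\}$, and layer~3 also allows $x=0$. Every legal choice is assigned to at least one action, and surplus actions repeat a legal choice. Only layers 4 and 5 can lack a legal choice. In that case layer~4 uses an independent uniform hash value, and layer~5 uses a uniform $e\in\cE$.

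On the layers, the kernel of $\cM_0$ follows $Q$ with probability $p$ and otherwise stays put. The reward is $\sigma$ in layer~3 and zero in the other layers.

At $s_0$, action~1 has reward $0$ and moves to the layer-3 state $(0,0;y,0)$, with $y$ uniform. Every other action has reward $2\epsilon$ and moves to $(0,R_0;y,0)$, for a fixed $R_0\ne0$ and uniform $y$.
\end{definition}

Each layer other than the second has at most $\nu^{10}$ states, and no state has more than $|V|N\le N^2$ legal choices. Hence the MDP is well defined, and
\begin{equation}\label{eq:size}
\nu\le|S||A|\le2m|V|N^3\le\nu^{36}.
\end{equation}
It can be built in time $\nu^{O(1)}$, with an exponent that does not depend on $k$. We call the state-action pairs of layer~2 \emph{arms}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Step~1 treats graphs without a $k$-clique. Steps 2--4 show that a correct learner cannot stop early if there is one. Step~5 uses the stopping time to decide which case holds.

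\paragraph{Step 1: without a clique, every policy mixes rapidly.}
Suppose that there is no $k$-clique. Fix a policy and a state in layer~2, and follow $Q$ for three steps. Condition on $\sigma$ and on the point $x$ drawn in layer~3. The policy's choice $\lambda$ is then a function of the uniform vector $y$. So is its layer-4 choice $e_\iota(y)$ for each $\iota\in I$. Put $e_\iota(y)=\bot$ if there is no legal choice.

Call $e\in\cE$ \emph{heavy} if $\Pr_y(e_\iota(y)=e)>m^{-2}$, where $\iota$ is the index pair of $e$. There are at most $|I|m^2$ heavy elements, and they mention at most $k^2m^2$ vertices. With probability at least
\[
1-\tfrac12k^4m^4\cdot m^{-5}\ge\tfrac12,
\]
the map $\langle y,\cdot\rangle$ is injective on these vertices. For such $y$, some $e_\iota(y)$ is not heavy, where $\bot$ counts as not heavy. Otherwise all vertices proposed for position $i$ would have dot product $\lambda_i$ with $y$, and so would coincide. The resulting $k$ vertices would be pairwise adjacent.

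Let $\mathcal B$ be the event that $e_\iota(y)$ is not heavy for the pair $\iota$ actually drawn. We have shown that $\Pr(\mathcal B)\ge1/(2|I|)\ge k^{-2}$. Given $\mathcal B$, each element of $\cE$ has probability at most $|I|^{-1}m^{-2}/\Pr(\mathcal B)\le2m^{-2}$.

Take two independent draws conditioned on $\mathcal B$ and hash them with the same uniform $f$. Their hash values agree with probability at most $1/m+2/m^2$. So, given $\mathcal B$, the $\chi^2$-divergence of the pair $(f,z)$ from uniform is at most $2/m$. Its total variation distance from uniform is at most $\frac12\sqrt{2/m}\le1/4$.

Average over $\sigma$ and the uniform $x$. The law of the layer-5 state dominates $k^{-2}$ times a law within $1/4$ of uniform on that layer. By averaging again, the same holds after $j$ steps of $Q$ from a state in any layer, for a suitable $j\in\{3,\dots,8\}$. Any two such laws overlap in mass at least $1/(2k^2)$.

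In $T=\lceil12/p\rceil$ steps of $\cM_0$ on the layers, the number of $Q$-steps is binomial. It equals any given $j\le8$ with probability at least
\[
\frac{((T-j)p)^j}{j!}(1-p)^T\ge\frac{4^{-13}}{8!}=:c_0 .
\]
Allowing one step to leave $s_0$, any two rows of $P_\pi^{T+1}$ overlap in mass at least $c_0/(2k^2)$. Hence $\tmix\le C_1k^2/p=t$ for a universal integer $C_1$.

\paragraph{Step 2: with a clique, truthful states are hard to enter.}
Suppose that $w_1,\dots,w_k$ is a clique. Put $w_0=0$ and choose any $w_{k+1}\in V$. This defines $F$, and hence which claims are true. For each $x\in X$, \emph{mark} one of the $N^3$ arms whose state carries the claim $(x,F(x))$. Let $\cM_1$ agree with $\cM_0$, except that marked arms draw $\sigma=1$ with probability $1/2+\Delta$, where
\[
\Delta=2\cdot10^6\,\epsilon/\Lambda\le1/4 .
\]
Both MDPs satisfy Assumption~\ref{as:mix}. Indeed, for fixed $x\in X$, the layer-5 state with $f=0$ and $z=0$ has a self-loop and is reachable from every state under every policy.

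The claim $(0,0)$ is true. Starting from it, the controller can make true claims forever, and so use a marked arm at every visit to layer~2. To analyze other starting points, call a state \emph{on} in the following cases, and \emph{off} otherwise:
\begin{itemize}[nosep]
\item in layer 2, if its claim is true;
\item in layer 5, if $z=f(e)$ for one of the $|I|$ true edge claims at $x$;
\item in layers 3 and 6, if its claim is compatible with the true projection claim at $y$;
\item in layers 1 and 4, if its claim is compatible with the true point claim at $x$.
\end{itemize}
From an off state, under any action, a $Q$-step leads to an on state with probability at most
\begin{equation}\label{eq:eta}
\eta:=k^2/m\le1/(9p\Lambda).
\end{equation}
We check this layer by layer.
\begin{itemize}[nosep]
\item In layer 1, the chosen $R$ differs from $F(x)$, so the next state is off.
\item In layer 2, the next state is on only if $\langle y,R-F(x)\rangle=0$. This has probability at most $m^{-5}$.
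\item In layers 3 and 6, the chosen $\lambda$ differs from the true vector $\lambda^*$. The next state is on only if $x'$ is a root of the nonzero polynomial $\sum_l(\lambda_l-\lambda_l^*)x^l$. This has probability at most $(k+1)/m$.
\item In layer 4, the chosen $e$ is false. Its hash value, or a uniform one, matches that of a true claim with probability at most $|I|/m$.
\item In layer 5, a legal $e$ is false, and a uniform $e$ is true with probability at most $m^{-5}$. A false edge claim is compatible with the true projection at a fresh $y$ with probability at most $m^{-5}$.
\end{itemize}

\paragraph{Step 3: the optimal action at $s_0$ changes.}
First let $\gamma\in[1-1/\Lambda,1)$. Put $\rho=1-\gamma+\gamma p\le2p$ and $\omega=\gamma p/\rho\ge1/4$. Moving the holding term to the left of the Bellman equation shows that, on the layers, the optimal value of $\cM_i$ is $v_i/\rho$. Here $v_i$ is the optimal value for the corresponding kernel $Q^i$ and discount $\omega$.

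In $\cM_0$ the law of the rewards on the layers does not depend on the actions. So $v_0=r+\omega Q^0_{s,a}v_0$ at $s$ for every $a$, and $v_0-r$ is constant on each layer. In particular, action~1 at $s_0$ is $2\epsilon$-suboptimal in $\cM_0$. It also follows that $U=v_1-v_0$ solves
\[
U(s)=\max_a\big\{\omega\Delta\,\mathbf 1\{(s,a)\text{ is marked}\}+\omega Q^1_{s,a}U\big\}.
\]

Starting in layer~3, the $Q$-chain visits layer~2 at times $6i-1$, $i\ge1$. After action~1, truthful play gives $U=\Delta\sum_{i\ge1}\omega^{6i}$. After any other action, the first state is off with probability at least $1-\eta$. By Step~2, under any policy the $i$th visit to layer~2 is then off with probability at least $(1-\eta)^{6i}$, and off states have no marked arm.

Let $\zeta=\omega(1-\eta)\ge1/5$. By \eqref{eq:eta}, $\rho(1-\zeta)\le1-\gamma+2p\eta\le2/\Lambda$. Therefore, in $\cM_1$, for every $a\ne1$,
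\[
q^*(s_0,1)-q^*(s_0,a)\ge\frac{\gamma\Delta}{\rho}\cdot\frac{\zeta^6}{1-\zeta^6}-2\epsilon
\ge\frac{\Delta\Lambda}{24\cdot5^6}-2\epsilon\ge2\epsilon .
\]

Both conclusions extend to $\gamma=1$ by letting $\gamma\uparrow1$ with the kernels fixed. Indeed, the undiscounted Bellman residual of the $\gamma$-discounted optimal value has span at most $2\tmix(1-\gamma)$. By \eqref{eq:stab}, that value converges to the optimal bias in the span seminorm.

\paragraph{Step 4: with a clique, a correct learner cannot stop early.}
Define
\[
n_*=c\,t\Lambda^2\epsilon^{-2}\lceil\log_2(|S||A|)\rceil,\qquad B_*=c\,|S||A|t^2\Lambda\epsilon^{-2}.
\]
Call a run \emph{fast} if $n_{\max}<n_*$ or $\ntot<B_*$. Since $p\Delta^2=O(k^2\epsilon^2/(t\Lambda^2))$ and $m=O(k^6\Lambda/t)$, a sufficiently small $c=c(k)$ gives
\begin{equation}\label{eq:budget}
4p\Delta^2n_*\le\log N,\qquad 8mp\Delta^2B_*\le|S||A|/200 .
\end{equation}
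Choose $w_{k+1}$ uniformly, and then choose the $m$ marked arms independently and uniformly. For one sample from a marked arm, the likelihood ratio of $\cM_1$ to $\cM_0$ has second moment $1+4p\Delta^2$. The divergence $\mathrm{KL}(\cM_0\|\cM_1)$ for that sample is $-\frac p2\log(1-4\Delta^2)\le4p\Delta^2$.

Consider the first $\lfloor n_*\rfloor$ samples at all pairs. Given $w_{k+1}$, the likelihood ratio of the mixture over marked arms has second moment
\[
\Big(1+\frac{(1+4p\Delta^2)^{\lfloor n_*\rfloor}-1}{N^3}\Big)^m\le e^{m/N^2}\le e^{1/N}.
\]
So the mixture is within total variation distance $1/20$ of the law under $\cM_0$. This remains true after averaging over $w_{k+1}$.

Next consider the learner's transcript, truncated after $\lfloor B_*\rfloor$ queries. For $x\ne0$ the vector $F(x)$ is uniform on $V$. By \eqref{eq:size}, each arm is therefore marked with probability $1/(|V|N^3)\le2m/(|S||A|)$. The expected query counts under $\cM_0$ do not depend on the marks. By the chain rule and \eqref{eq:budget}, the KL divergence between the transcripts averages at most $1/200$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/20$.

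By Step~3, outputting $\hat a\ne1$ is an error in every $\cM_1$, and outputting $\hat a=1$ is an error in $\cM_0$. Hence, under $\cM_0$, each of the events $\{n_{\max}<n_*,\ \hat a\ne1\}$ and $\{\ntot<B_*,\ \hat a\ne1\}$ has probability at most $1/10+1/20$. Thus
\begin{equation}\label{eq:slow}
\Pr\nolimits_{\cM_0}(\text{fast})\le\frac1{10}+2\Big(\frac1{10}+\frac1{20}\Big)=\frac25 .
\end{equation}

\paragraph{Step 5: deciding $k$-Clique.}
Suppose that the theorem fails for some learner and some $b$. Fix $k\ge3$ and take $c=c(k)$ as above. For every sufficiently large $\nu$, there is then a choice of parameters in \eqref{eq:range} for which the learner violates \eqref{eq:lower} with probability above $1/2$ on every instance of the stated size with $\tmix\le t$.

Given a graph on $\nu$ vertices, build $\cM_0$ for each of the at most $2\nu^{b+2}$ parameter choices. Simulate the learner $O(b\log\nu)$ times on each, abandoning a run once it can no longer be fast. Report that there is no $k$-clique if, for some choice, more than $45\%$ of the runs are fast.

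If there is a clique, every choice satisfies \eqref{eq:slow}. If there is none, Step~1 shows that some choice gives a fast run with probability above $1/2$. By Hoeffding's inequality and a union bound, the test has bounded error.

Each run makes at most $|S||A|n_*+B_*+1\le\nu^{2b+O(1)}$ queries. The total time is therefore $O(\nu^{C})$, where $C$ depends on the learner and on $b$ but not on $k$. This contradicts Assumption~\ref{as:clique}.
\end{proof}

\section{Conclusion}

Under uniform mixing, a horizon-free number of samples contains both an accurate estimate of the relative Q-function and a certificate of its accuracy. The estimate can be computed in polynomial time. Under Assumption~\ref{as:clique}, no polynomial-time learner can certify it at that sample size. For efficient synchronous learners that must stop on their own, the separation between span and sup-norm estimation found in \cite{WBG} thus depends on prior knowledge of stability.

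Two questions remain. For arbitrary allocation of samples, our lower bound is linear in the horizon while the efficient upper bound is quadratic. Also, the exponent $c$ in Theorem~\ref{thm:lower} depends on the learner's running time, and we do not know whether a universal exponent is possible.

\begin{thebibliography}{99}\small
\bibitem{AKY} A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{AS} S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM} 45, 1998.
\bibitem{BM} V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
\bibitem{CHKX} J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{CWCS} Z. Chen, S. Wang, Z. Chen and N. Si. Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828, 2026.
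\bibitem{ILL} R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. \emph{STOC}, 1989.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{KLLM} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. \emph{COLT}, 2022.
\bibitem{KXWJ} K. Khamaru, E. Xia, M. J. Wainwright and M. I. Jordan. Instance-dependent confidence and early stopping for reinforcement learning. arXiv:2201.08536, 2022.
\bibitem{Marx} D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. Syst. Sci.} 79, 2013.
\bibitem{Put} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Tsi} J. N. Tsitsiklis. NP-hardness of checking the unichain condition in average cost MDPs. \emph{Oper. Res. Lett.} 35, 2007.
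\bibitem{TDK} A. Tuynman, R. Degenne and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.
\bibitem{WBG} S. Wang, J. Blanchet and P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv preprint, first posted February 2023.
\bibitem{ZCplug} M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616, 2024.
\bibitem{ZCsharp} M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:stab}}\label{app}

For every $t\ge1$,
\[
f=\sum_{i<t}(\gamma P_\pi)^i(f-\gamma P_\pi f)+(\gamma P_\pi)^tf .
\]
The last term has span at most $\gamma\spn f$ when $t=1$, and at most $\frac12\spn f$ when $t=\tmix$. This gives the two bounds on $\tau$.

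Now let $\tau<\infty$. As in Section~\ref{sec:mdp}, we may take $\gamma=1$, since the replacement changes $\cT u$ only by a constant. Every policy has a single recurrent class, because otherwise an absorption probability would be a nonconstant solution of $f=P_\pi f$. In a finite unichain MDP the average-reward optimality equation has a solution for any reward \cite[Section~8.4]{Put}. Applying this to $r(s,a)-z(s)$ gives $h_z$.

For uniqueness, suppose that $(\cT u-u)-(\cT u'-u')$ is a constant $c$. Let $f=u-u'$, and let $\pi,\pi'$ be greedy for $u,u'$. Then $P_{\pi'}f\le f+c\le P_\pi f$. Evaluating at the extrema of $f$ gives $c=0$. The maximizers of $f$ are then closed under $\pi$, and the minimizers are closed under $\pi'$. If $f$ were not constant, combining the two policies would give two disjoint closed sets. So $h_z$ is unique up to a constant.

Finally we use the reward interpolation of \cite{WBG}, working modulo constants. Let $z=\cT u-u$, $z'=\cT u'-u'$ and $z_\lambda=z+\lambda(z'-z)$ for $\lambda\in[0,1]$. Each $I-P_\pi$ is invertible modulo constants, with inverse of span norm at most $\tau$. So the solution $f_\lambda^\pi$ of $r_\pi+P_\pi f-f=z_\lambda$ is affine in $\lambda$, with slope of span at most $\tau\spn{z'-z}$. The set of $\lambda$ for which $\pi$ is greedy for $f_\lambda^\pi$ is a closed interval, and on it $f_\lambda^\pi=h_{z_\lambda}$ by uniqueness. By existence, these finitely many intervals cover $[0,1]$. Summing the increments from $h_{z_0}=u$ to $h_{z_1}=u'$ proves \eqref{eq:stab}.\qed

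\end{document}
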